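# A Short Convergence Proof for Single-Loop Variance Reduction and Its Federated Extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

SLEDGE, introduced by Oko, Akiyama, Murata and Suzuki, is a variance reduction method that never refreshes its gradient estimator. Its convergence theorem has three high-probability parts: (i) first-order stationarity, (ii) second-order stationarity, and (iii) linear convergence under the PL condition. We give a short, self-contained proof of all three from one weighted inequality for the estimation error. The proof also removes the minibatch requirement $b\gtrsim\zeta^2/\delta^2$ from (ii). The same argument covers the federated version, FLEDGE, with two amendments to its stated guarantee.

## 1. Introduction

Recursive gradient estimators accumulate error, which is usually cleared by an occasional full gradient. In federated learning, this means contacting every client. SLEDGE [1, 2], later called SILVER [3], instead stores one estimate per component and resets a few of them at each step.

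The analysis in [1] meets two difficulties. First, it expands the error over past steps, and the coefficient of each step depends on later minibatches. Controlling this dependence takes a reverse filtration and several concentration inequalities. Second, escaping saddle points requires a new error analysis for two coupled runs, followed by a simultaneous induction on three estimates. Both arguments are then repeated for FLEDGE.

We avoid the first difficulty by following the error forward in time, where it is a contraction plus a martingale difference. We avoid the second by using the linearity of the estimator and a different coupling. Appendix A discusses earlier work and the origin of each tool.

### 1.1. Contributions

First, we prove the whole of [1, Theorem 1], for the unchanged algorithm and both initializations. One error bound (Lemma 6) is used with three choices of weights: (i) constant weights for first-order stationarity, (ii) decreasing weights for saddle escape, and (iii) increasing weights for the PL condition. Part (ii) now holds for every minibatch size.

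Next, we obtain the FLEDGE guarantees by checking the error bound alone, with no new descent or escape argument. Section 3 says exactly where the result differs from [1, Theorem 2].

## 2. SLEDGE: The Finite-Sum Problem

Write $\operatorname{avg}_I$ for the average over $i\in I$, and $\operatorname{avg}$ for the average over all indices. We minimize $f=\operatorname{avg}f_i$, where $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$. An $\varepsilon$-first-order stationary point has $\|\nabla f(x)\|\le\varepsilon$. An $(\varepsilon,\delta)$-second-order stationary point (SOSP) also has $\lambda_{\min}(\nabla^2f(x))\ge-\delta$.

The assumptions are those of [1, Section 2]:

- Each $f_i$ is $L$-smooth, and $\Delta=f(x_0)-f^*<\infty$, where $f^*=\inf f$.
- $\|\nabla^2f_i-\nabla^2f_j\|\le\zeta\le2L$ everywhere.
- For Option I, $\|\nabla f_i(x_0)-\nabla f(x_0)\|\le\sigma_c$.
- For SOSPs, each $\nabla^2f_i$ is $\rho$-Lipschitz.

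The $\mu$-PL condition is $\|\nabla f\|^2\ge2\mu(f-f^*)$.

### 2.1. Algorithm description

The sets $I_t$ are uniform $b$-subsets of $[n]$, and the perturbations $\xi_t$ are uniform on the ball of radius $r$. All are independent.

**Algorithm 1 (SLEDGE [1]).** Set $y_{0,i}=\operatorname{avg}_{j\in I_0}\nabla f_j(x_0)$ (Option I) or $y_{0,i}=\nabla f_i(x_0)$ (Option II). For $t\ge1$, set

$$x_t=x_{t-1}-\eta\operatorname{avg}y_{t-1}+\xi_t,$$

and, with $G_{t,i}=\nabla f_i(x_t)$ and $D_{t,i}=G_{t,i}-G_{t-1,i}$,

$$y_{t,i}=\begin{cases}G_{t,i}&(i\in I_t),\\ y_{t-1,i}+\operatorname{avg}_{I_t}D_t&(i\notin I_t).\end{cases}\tag{1}$$

Reaching $x_t$ costs at most $2bt$ stochastic gradients, plus $n$ for Option II.

### 2.2. Convergence analysis

Let $q=b/n$, $e_{t,i}=y_{t,i}-G_{t,i}$ and $e_t=\operatorname{avg}_i e_{t,i}$. By (1),

$$e_{t,i}=\mathbb 1[i\notin I_t]\,\big(e_{t-1,i}+\operatorname{avg}_{I_t}D_t-D_{t,i}\big).\tag{2}$$

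The vectors $\operatorname{avg}_{I_t}D_t-D_{t,i}$ sum to zero over $i\in I_t$. Averaging (2) therefore gives

$$e_t=(1-q)e_{t-1}+X_t,\qquad X_t=(\operatorname{avg}_{I_t}-\operatorname{avg})\big(D_{t,i}-q\,e_{t-1,i}\big).\tag{3}$$

Here $X_t$ is the sampling error of vectors that are known before $I_t$ is drawn. Thus no coefficient depends on the future.

**Theorem 1.** *Let $1\le b\le n$ and $\nu\in(0,1)$. For Option II, put $\sigma_c=0$ and add $n$ to each count. With the parameters of Appendix C, each of the following holds with probability at least $1-\nu$.*

*(i) SLEDGE finds an $\varepsilon$-first-order stationary point with gradient complexity*

$$\tilde O\left(\frac{\Delta(\zeta\sqrt n\vee Lb)+\frac nb\sigma_c^2}{\varepsilon^2}\right).$$

*(ii) SLEDGE finds an $(\varepsilon,\delta)$-SOSP with gradient complexity*

$$\tilde O\left(\Big(\Delta\big((\zeta\vee\delta)\sqrt n\vee Lb\big)+\frac nb\sigma_c^2\Big)\Big(\frac1{\varepsilon^2}+\frac{\rho^2}{\delta^4}\Big)\right).$$

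*For $b\ge\sqrt n$, the complexity is $\tilde O\big((L\Delta+\sigma_c^2)(\varepsilon^{-2}+\rho^2\delta^{-4})\,b\big)$.*

*(iii) Under the $\mu$-PL condition, SLEDGE reaches $f(x_t)-f^*\le\varepsilon$ with gradient complexity*

$$\tilde O\left(\Big(\frac{Lb}\mu\vee\frac{\zeta\sqrt n}\mu\vee n\Big)\log\frac{\Delta+\sigma_c}\varepsilon\right).$$

As in [1], "finds" means that some iterate has the property. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and $1/\nu$. In (iii), these factors are only doubly logarithmic in $1/\varepsilon$.

## 3. FLEDGE: The Federated Problem

Now there are $n=P$ clients, and $f_i=\operatorname{avg}_jf_{i,j}$. Each $f_{i,j}$ is $L$-smooth and satisfies $\|\nabla f_{i,j}-\nabla f_i\|\le\sigma$. For SOSPs, its Hessian is $\rho$-Lipschitz. Let $\zeta'$ bound $\|\nabla^2f_{i,j}-\nabla^2f_{i,j'}\|$. One can always take $\zeta'=2L$.

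**Algorithm 2 (FLEDGE [1]).** Each client uploads $y_{0,i}$, a minibatch gradient of size $Kb$ at $x_0$. Round $k$ consists of the steps $(k-1)K<t\le kK$.

1. A random client $i$ resets $z$ to zero. At each step, with a fresh minibatch $J$ of size $b$, it computes
$$x_t=x_{t-1}-\eta(\operatorname{avg}y_{k-1}+z_{t-1})+\xi_t,\qquad z_t=z_{t-1}+\operatorname{avg}_{j\in J}\big(\nabla f_{i,j}(x_t)-\nabla f_{i,j}(x_{t-1})\big).$$
2. Each client in a uniform $p$-subset $I_k$ draws a fresh minibatch of size $Kb$. It uploads the resulting estimates of $\nabla f_i(x_{kK})$ and $\nabla f_i(x_{kK})-\nabla f_i(x_{(k-1)K})$. The first becomes $y_{k,i}$.
3. For $i\notin I_k$, the server obtains $y_{k,i}$ by adding the mean of the $p$ uploaded differences to $y_{k-1,i}$.

**Theorem 2.** *Let*

$$\mathcal L=\frac LK+\Big(\zeta+\frac{\zeta'}{\sqrt{Kb}}\Big)\Big(1+\frac{\sqrt P}p\Big),\qquad PKb\ge\tilde\Omega\Big(\frac{\sigma^2}{\varepsilon^2}\Big).$$

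*For suitable $\eta$ and $r$, each of the following holds with probability at least $1-\nu$.*

*(i) FLEDGE finds an $\varepsilon$-first-order stationary point in $\tilde O(1+\mathcal L\Delta/\varepsilon^2)$ rounds.*

*(ii) If $\zeta\ge\delta$ and $PKb\ge\tilde\Omega(\sigma^2\rho^2/\delta^4)$, it finds an $(\varepsilon,\delta)$-SOSP in $\tilde O\big(1+\mathcal L\Delta(\varepsilon^{-2}+\rho^2\delta^{-4})\big)$ rounds.*

*(iii) Under the $\mu$-PL condition, it finds an $\varepsilon$-first-order stationary point in $\tilde O\big(1+(\mathcal L/\mu+P/p)\log(\Delta/\varepsilon)\big)$ rounds.*

For $p\ge\sqrt P$ and $b\ge K$, we have $\mathcal L=O(L/K+\zeta)$. These are the rates of [1, Theorem 2], without its condition $p\gtrsim\zeta^2/\delta^2$. In two respects, however, Theorem 2 claims less than that statement.

- The term $\zeta'\sqrt P/(p\sqrt{Kb})$ is absent there. It is dominated by the other terms when $p\ge\sqrt P$ or $\zeta'\le\zeta$. Equation (35) of [1] implicitly uses $\zeta'\le\zeta$, which is not assumed. Appendix D.2 shows that the printed rate can fail at the step size prescribed in [1].
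- The minibatch condition in (ii) is absent there. It is automatic when $\delta\ge\sqrt{\rho\varepsilon}$. The original proof also needs it, to absorb the term proportional to $T\sigma^2$ in its equation (49).

# Appendix

Appendix A reviews related proofs. Appendices B and C contain the entire proof of Theorem 1. Appendix D treats FLEDGE.

## Appendix A. Further Literature Review

**Variance reduction.** An error that contracts in conditional mean, as in (3), underlies ZeroSARAH [4]. SILAGE [5] tracks the mean error and the individual errors of a related estimator through a Lyapunov function in expectation. Theorem 1 additionally requires logarithmic dependence on $1/\nu$ and saddle escape.

Lemma 3 is Pinelis's $\cosh$ argument [6], and Lemma 4 uses Serfling's martingale [7]. Concentration with random increment bounds is applied to variance reduction in [8, 9]. We apply it to the whole error sequence, viewed as one vector. The covering event in Lemma 6 comes from [1], and the one-step descent inequality is standard [10]. Closing a feedback loop in exponentially weighted norms is the small-gain method of control theory, used in optimization in [11].

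**Saddle points.** Comparing two coupled runs is due to Jin et al. [12, 13], who shift one perturbation or reflect all of them. We add the same tiny vector to every perturbation. Spreading a shift over many noise terms is familiar from privacy analysis [14]. Here it avoids the single jump that causes the condition $b\gtrsim\zeta^2/\delta^2$ in [1]. At $\delta=\sqrt{\rho\varepsilon}$, Theorem 1 gives $\tilde O(n+\sqrt nL\Delta/\varepsilon^2)$. Zhou [15] obtains this rate in the low-accuracy regime using Hessian-vector products.

The detailed comparison below refers to [1], not to the later version [3].

| Task | In [1] | Here |
|---|---|---|
| Concentration | Matrix Bernstein, matrix Freedman, Bernstein without replacement, Azuma | Lemmas 3 and 4, proved directly |
| Error of one run | Lemmas 13 and 15–17, with a reverse filtration | Lemma 6 |
| Error between two runs | A separate analysis (Lemma 19) | Lemma 6 again |
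| Saddle escape | Induction on three estimates | Induction on one |
| FLEDGE | Lemmas 23–27 and 29–32, and new convergence proofs | One error calculation |

## Appendix B. Notation and Tools

### B.1. Notation

Let $T$ be the number of steps, and let $\ell\ge1$ be a logarithmic factor. An event is *likely* if it fails with probability $O(nT\exp(-\ell))$. We take $\ell\ge\log(CnT/\nu)$ for a large absolute constant $C$. Then each likely event below fails with probability at most $\nu/10$. One more lower bound on $\ell$ appears in (8). Our choices of $T$, $1/\eta$ and, for SOSPs, $1/r$ are polynomially bounded in $\ell$ and the problem parameters, so a logarithmic $\ell$ meets both requirements.

For a weight $\omega>0$ and a sequence $a$ of scalars or vectors, define

$$[a]_t=\Big(\sum_{k=0}^t\omega^{2k}\|a_k\|^2\Big)^{1/2},$$

with undefined terms read as zero. This satisfies the triangle inequality. Delaying a sequence by $k$ steps multiplies $[\cdot]_t$ by at most $\omega^k$.

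### B.2. Concentration inequalities

**Lemma 3.** *Let $M$ be a martingale in a Euclidean space, with $M_0=0$ and $\|M_k-M_{k-1}\|\le c_k$ for predictable $c_k$. Fix $V\ge0$. With probability at least $1-2\exp(-\ell)$, we have $\|M_k\|\le\sqrt{2\ell}\,V$ for every $k$ such that $\sum_{j\le k}c_j^2\le V^2$.*

**Proof.** Assume $V>0$, and put $\theta=\sqrt{2\ell}/V$ and $a=\|M_{k-1}\|$. Then

$$\|M_k\|^2\le a^2+c_k^2+2\langle M_{k-1},M_k-M_{k-1}\rangle.$$

The right side lies in $[(a-c_k)^2,(a+c_k)^2]$, and its conditional mean is the midpoint. Since $u\mapsto\cosh(\theta\sqrt u)$ is increasing and convex,

$$\mathbb E_{k-1}\cosh(\theta\|M_k\|)\le\cosh(\theta a)\cosh(\theta c_k)\le\cosh(\theta a)\exp(\theta^2c_k^2/2).$$

So $\cosh(\theta\|M_k\|)\exp(-\frac{\theta^2}2\sum_{j\le k}c_j^2)$ is a nonnegative supermartingale starting at 1. If the conclusion fails, it exceeds $\exp(\ell)/2$ at some time. Apply the maximal inequality. ∎

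**Lemma 4.** *Let $a_1,\dots,a_n$ be vectors of diameter at most $c$, and let $I$ be a uniform $b$-subset. Then $(\operatorname{avg}_I-\operatorname{avg})a$ is a sum of $b$ martingale differences, each of norm at most $c/b$.*

**Proof.** Assume $b<n$. Reveal $I$ one index at a time and take conditional expectations. The $k$th difference is $\frac{n-b}{b(n-k)}$ times the drawn vector minus the mean of the vectors available at that draw. ∎

### B.3. Linear algebraic tool

**Lemma 5.** *Let $A$ be symmetric with spectrum in $[0,\lambda]$, where $\lambda>1$, and let $\omega=1/\lambda$. Suppose $w_0=0$ and $w_t=Aw_{t-1}+v_t$. With $\dot w_t=w_t-w_{t-1}$,*

$$\omega^t\|w_t\|\le\sqrt t\,[v]_t,\qquad[\dot w]_t\le\big(1+\max\{1,(\lambda-1)t\}\big)[v]_t.$$

**Proof.** The first bound is Cauchy–Schwarz applied to $w_t=\sum_{k=1}^tA^{t-k}v_k$. For the second, diagonalize $A$, so that it is a scalar $z$. Then $\dot w_t=v_t+\sum_{k\ge1}(z-1)z^{k-1}v_{t-k}$. The sum $\sum_{k=1}^t|z-1|z^{k-1}\omega^k$ is at most $1$ if $z\le1$, and at most $(\lambda-1)t$ otherwise. ∎

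## Appendix C. Proofs for SLEDGE

### C.1. The error bound

Put $m=\lceil\ell/q\rceil$ and $\kappa=10\ell^{3/2}\sqrt n/b$.

**Lemma 6.** *Run (1) on arbitrary vectors $G_{t,i}$ that are known before $I_t$ is drawn. For $t\ge1$, let $\alpha_t$ be the diameter of $\{D_{t,i}\}_i$. Let $\alpha_0$ be the diameter of $\{G_{0,i}\}_i$ for Option I, and $0$ for Option II. Fix $V\ge0$ and $\omega$ with $\omega^{2m}\le2$. Then it is likely that, for all $t\le T$,*

$$[\alpha]_t\le V\quad\Longrightarrow\quad[e]_t\le\kappa V.$$

**Proof.** Set $X_0=e_0$. Each $X_t$ is the sampling error of vectors with diameter at most

$$c_t=\alpha_t+2q\max_i\|e_{t-1,i}\|.$$

Except with probability $nT(1-q)^m\le nT\exp(-\ell)$, every index is drawn in every $m$ consecutive steps up to $T$. On this *covering event*, (2) gives $\|e_{t-1,i}\|\le\sum_{k=1}^m\alpha_{t-k}$. Hence

$$[c]_t\le(1+2\sqrt2\,qm)[\alpha]_t\le7\ell[\alpha]_t.$$

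Now consider the martingale in $(\mathbb R^d)^{T+1}$ given by

$$M_t=\sum_{j\le t}\Big(\mathbb 1[k\ge j]\,\omega^k(1-q)^{k-j}X_j\Big)_{k=0}^T.$$

By (3), its $k$th block is $\omega^ke_k$ for $k\le t$. Thus $[e]_t\le\|M_t\|$.

Since $\omega^2\le2^q$, we have $\omega^2(1-q)^2\le1-q$. The linear map from $X_j$ to the $j$th summand therefore has norm at most $\omega^j/\sqrt q$. By Lemma 4, this summand splits into $b$ martingale differences of norm at most $\omega^jc_j/(b\sqrt q)$. Up to time $t$, the squares of these bounds sum to $[c]_t^2/(bq)$. Apply Lemma 3 with threshold $7\ell V/\sqrt{bq}$. ∎

We record two consequences. Put $s_t=x_t-x_{t-1}$, $\Lambda=\kappa\zeta$, $B=2\kappa\sigma_c$ and $W=[1]_T$. Fix a tolerance $\chi>0$. The terms containing $\chi$ in (A) and (B) are unnecessary for SLEDGE, but leave room for FLEDGE.

**One run.** We have $\alpha_0\le2\sigma_c$ and $\alpha_t\le\zeta\|s_t\|$. So for fixed $V$ and $1\le\omega^{2m}\le2$, it is likely that for all $t\le T$,

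$$[s]_t\le V\quad\Longrightarrow\quad[e]_t\le\Lambda V+B+\chi W.\tag{A}$$

**Two runs.** Assume the Hessians are $\rho$-Lipschitz and $\zeta\ge\delta$. Condition on everything drawn through some step, and restart the clock there. A *twin* $\tilde x$ continues from the same state with the same minibatches, but with a fixed vector added to each perturbation. Put

$$w_t=\tilde x_t-x_t,\qquad a_t=\|\dot w_t\|+\frac{2\rho}\delta\|w_{t-1}\|\|s_t\|.$$

For $\varphi=f_i-f_j$, we have

$$\big\|\nabla\varphi(\tilde x_t)-\nabla\varphi(\tilde x_{t-1})-\nabla\varphi(x_t)+\nabla\varphi(x_{t-1})\big\|\le\zeta a_t.\tag{4}$$

Indeed, replacing $\tilde x_t$ by $\tilde x_{t-1}+s_t$ costs at most $\zeta\|\dot w_t\|$. What remains is

$$\int_0^1\big(\nabla^2\varphi(\tilde x_{t-1}+\theta s_t)-\nabla^2\varphi(x_{t-1}+\theta s_t)\big)s_t\,d\theta,$$

whose norm is at most $2\rho\|w_{t-1}\|\|s_t\|$.

The update (1) is linear. So $\tilde y-y$ follows (1), with Option II, for the vectors $\nabla f_i(\tilde x_t)-\nabla f_i(x_t)$. By (4), Lemma 6 applies with $\alpha_t\le\zeta a_t$. For fixed $U,V$ and $\omega\le1$, it is therefore conditionally likely that for all $t\le T$,

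$$[a]_t\le V,\ \ \max_{k\le t}\omega^k\|w_k\|\le U\quad\Longrightarrow\quad[\tilde e-e]_t\le\Lambda V+\sqrt{\rho\chi t}\,U.\tag{B}$$

From here on, the estimator enters only through (A), (B) and the identity

$$s_t=-\eta(\nabla f(x_{t-1})+e_{t-1})+\xi_t.$$

### C.2. Finding first-order stationary points (proof of Theorem 1(i))

Let $\mu=0$ when the PL condition is not assumed. With $1/0=\infty$, choose

$$\eta=\min\Big\{\frac1{2L},\frac1{112\ell^2\Lambda},\frac1{\mu m}\Big\},\qquad r\le\eta\chi,\qquad\Gamma=\frac\Delta\eta+B^2.\tag{5}$$

**Lemma 7.** *Let $\omega^{-2}=1-\eta\mu/2$, $F_t=4\eta(f(x_t)-f^*)$ and $g_t=\nabla f(x_{t-1})$. It is likely that, for all $t\le T$,*

$$\omega^{2t}F_t+\eta^2[g]_t^2+[s]_t^2\le V^2:=56\eta^2(\Gamma+\chi^2W^2).$$

**Proof.** We have $2\eta\langle g_t,s_t\rangle=\|\xi_t-\eta e_{t-1}\|^2-\eta^2\|g_t\|^2-\|s_t\|^2$. Smoothness and $\eta L\le1/2$ then give

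$$F_t+2\eta^2\|g_t\|^2+\|s_t\|^2\le F_{t-1}+4\eta^2\chi^2+4\eta^2\|e_{t-1}\|^2.$$

Use $\eta^2\|g_t\|^2\ge\frac{\eta\mu}2F_{t-1}$, multiply by $\omega^{2t}$, and sum. Since $\eta\mu m\le1$ implies $\omega^{2m}\le2$,

$$\omega^{2t}F_t+\eta^2[g]_t^2+[s]_t^2\le4\eta\Delta+4\eta^2\chi^2W^2+8\eta^2[e]_{t-1}^2.$$

We induct on $t$ on the event (A). The case $t=0$ is clear. If $[s]_{t-1}\le V$, the right side is at most

$$28\eta^2(\Gamma+\chi^2W^2)+24\eta^2\Lambda^2V^2\le V^2.\qquad∎$$

Since $\sum_{t=1}^T\omega^{2t}\ge W^2/2$, the lemma gives

$$\min_{t<T}\|\nabla f(x_t)\|^2\le112\,(\Gamma/W^2+\chi^2).\tag{6}$$

Take $\mu=0$, $\chi=\varepsilon/20$ and $T=\lfloor224\Gamma/\varepsilon^2\rfloor+1$. Then $W^2=T+1$, and (6) is at most $\varepsilon^2$. The cost of reaching $x_{T-1}$ is as claimed, because

$$b\Gamma=\tilde O\Big(\Delta(\zeta\sqrt n\vee Lb)+\frac nb\sigma_c^2\Big).\tag{7}$$

This proves (i). ∎

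### C.3. Finding second-order stationary points (proof of Theorem 1(ii))

Call $x$ *unstable* if $\lambda_{\min}(\nabla^2f(x))<-\delta$. If $\delta\ge L$ or $\rho=0$, no point is unstable and (i) suffices. Otherwise replace $\zeta$ by $\zeta\vee\delta$, use (5) with $\mu=0$, and take

$$N=\Big\lceil\frac\ell{\eta\delta}\Big\rceil,\quad R=\frac1{64\ell\eta\rho N},\quad\chi=\min\Big\{\frac\varepsilon{20},\rho R^2\Big\},\quad r=\eta\chi,\quad\ell\ge2\log\frac{2d}{\eta\rho r}.\tag{8}$$

Then $\delta/(128\ell^2)\le\rho R\le\delta/64$, so $\chi^{-2}=\tilde O(\varepsilon^{-2}+\rho^2\delta^{-4})$.

A run is *stuck* at time $\tau$ if $\sum_{t=\tau+1}^{\tau+N}\|s_t\|^2\le R^2/N$. By Cauchy–Schwarz, it then stays within distance $R$ of $x_\tau$ for $N$ steps.

**Lemma 8.** *Suppose $N\le T$. Given the past through step $\tau$, if $x_\tau$ is unstable, the run is stuck at $\tau$ with probability at most $3/5$.*

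**Proof.** Restart the clock at $\tau$. Let $H=\nabla^2f(x_0)$ have smallest eigenvalue $-\gamma$, with unit eigenvector $\mathsf u$. Give the twin the perturbations $\xi_t+h\mathsf u$, where $h=r/(10Nd)$.

The original and shifted balls both contain the centered ball of radius $r-h$. Their uniform laws are therefore within total variation distance $1-(1-h/r)^d\le1/(10N)$. So the probabilities that the two runs are stuck differ by at most $1/10$.

We show that on one event of the form (B), they are not both stuck. If $\pi$ is the probability in the lemma, this gives $\pi+(\pi-\frac1{10})\le1+\frac1{10}$, as required.

Set

$$\omega=\frac1{1+\eta\gamma},\quad N'=\Big\lceil\frac\ell{\eta\gamma}\Big\rceil,\quad Y=h\sqrt{N'},\quad U=2\sqrt{N'}\,Y,\quad V=7\ell Y.$$

Note that $2\ell\le N'\le N$ and $\ell\le\eta\gamma N'\le2\ell$. Suppose that (B) holds and both runs are stuck. Their difference satisfies

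$$w_t=(I-\eta H)w_{t-1}+h\mathsf u+\beta_t,$$

where, by the Lipschitz continuity of the Hessian,

$$\|\beta_{t+1}\|\le\eta\rho R\|w_t\|+\eta\|\tilde e_t-e_t\|.$$

We claim that $[\beta]_t\le Y/(8\ell)$ for $t\le N'$. This is trivial for $t=0$. If it holds at some $t<N'$, then $[h\mathsf u+\beta]_t\le2Y$, and Lemma 5 gives

$$\max_{k\le t}\omega^k\|w_k\|\le U,\qquad[a]_t\le6\ell Y+\frac{2\rho}\delta\,U\frac R{\sqrt N}\le V.$$

Hence (B) applies. As $\sqrt{\rho\chi}\le\rho R$,

$$[\beta]_{t+1}\le2\eta\rho R\sqrt{N'}\,U+\eta\Lambda V=(4\eta\rho RN'+7\ell\eta\Lambda)Y\le\frac Y{8\ell}.$$

This proves the claim.

Now project the recursion onto $\mathsf u$. Since $\sum_{t=1}^{N'}\omega^t\ge1/(2\eta\gamma)\ge N'/(4\ell)$,

$$\omega^{N'}\langle\mathsf u,w_{N'}\rangle=\sum_{t=1}^{N'}\omega^t\big(h+\langle\mathsf u,\beta_t\rangle\big)\ge\frac{hN'}{4\ell}-\frac{\sqrt{N'}\,Y}{8\ell}\ge\frac h4.$$

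By (8), $\|w_{N'}\|\ge\frac h4\exp(\ell/2)\ge1/(20\eta\rho N)>2R$. This is impossible, because both runs stay within $R$ of $x_0$. ∎

**Proof of Theorem 1(ii).** For $T\ge\Gamma/\chi^2$, Lemma 7 makes it likely that

$$F_t+\sum_{k\le t}\big(\eta^2\|g_k\|^2+\|s_k\|^2\big)\le168\eta^2T\chi^2\qquad(t\le T).\tag{9}$$

In particular, more than half of $x_0,\dots,x_{T-1}$ have gradient norm at most $\varepsilon$. It suffices to show that at most half are unstable.

*Case $\Gamma\ge N\chi^2$.* Let $Q=\lceil50\ell\Gamma/(N\chi^2)\rceil$ and $T=2QN$. Let the algorithm run indefinitely. Let $\tau_1$ be the first unstable time, and $\tau_{j+1}$ the first unstable time at or after $\tau_j+N$. Call trial $j$ a success if $\tau_j=\infty$ or the run is not stuck at $\tau_j$.

By Lemma 8, each trial succeeds with conditional probability at least $2/5$. By Lemma 3, it is likely that at least $2Q/5-\sqrt{2\ell Q}\ge Q/5$ of the first $Q$ trials succeed.

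If more than $T/2=QN$ times before $T$ were unstable, then $\tau_{Q+1}<T$, and so

$$\sum_{t\le T}\|s_t\|^2\ge\frac Q5\cdot\frac{R^2}N=\frac{TR^2}{10N^2}.$$

This contradicts (9), since $\eta\chi\le R/(64N)$.

*Case $\Gamma<N\chi^2$.* Let $T=\lfloor\Gamma/\chi^2\rfloor+1\le N$. By (9),

$$f(x_t)-f^*\le42\eta N\rho^2R^4<\frac{2\delta^3}{3\rho^2}.$$

At an unstable point, a step of length $2\delta/\rho$ along a suitably signed bottom eigenvector lowers $f$ by at least $\frac\delta2(\frac{2\delta}\rho)^2-\frac\rho6(\frac{2\delta}\rho)^3=\frac{2\delta^3}{3\rho^2}$. So none of these iterates is unstable.

In both cases $T-1=O(\ell\Gamma/\chi^2)$, and (7) gives the stated complexity. ∎

### C.4. Convergence under the PL condition (proof of Theorem 1(iii))

Assume $\varepsilon<\Delta$, since otherwise $x_0$ suffices. In Lemma 7 we have $W^2\le2\omega^{2T}/(\eta\mu)$, so

$$f(x_T)-f^*\le14\eta\Gamma\exp(-\eta\mu T/2)+28\chi^2/\mu.$$

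Take $\chi^2=\mu\varepsilon/56$ and $T=\lceil\frac2{\eta\mu}\log\frac{28\eta\Gamma}\varepsilon\rceil$. The right side is at most $\varepsilon$. The complexity follows from

$$\frac b{\eta\mu}=\tilde O\Big(\frac{Lb}\mu\vee\frac{\zeta\sqrt n}\mu\vee n\Big),\qquad\eta\Gamma=\Delta+4\eta\kappa^2\sigma_c^2.$$

This completes the proof of Theorem 1. ∎

**Remark 9.** The appendix of [1] also allows the vectors $\nabla f_i(x_0)-\nabla f(x_0)$ to have mean square at most $\sigma_c^2$ and norm at most $G_c$. This changes only $B$.

For the same $G_{t,i}$, the errors of Options I and II differ by $\frac1n\sum_{i\in S_t}e_{0,i}$, where $S_t=[n]\setminus(I_1\cup\dots\cup I_t)$. This set is uniform given its size, and is likely empty for $t\ge m$. Bernstein's inequality without replacement [16, 17] bounds a uniform $k$-subset sum of the centered vectors by $O(\sigma_c\sqrt{k\ell}+G_c\ell)$, except with probability $O(d\exp(-\ell))$. Increase $\ell$ by $\log d$ and apply this to $I_0$ and each $S_t$. Then (A) holds with $B^2=\tilde O\big(\frac n{b^2}(\sigma_c^2+G_c^2/b)\big)$, the quantity obtained in the proofs of [1].

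## Appendix D. Proofs for FLEDGE

### D.1. Proof of Theorem 2

Let $e_t$ be the error of the gradient estimate used at $x_t$, and let $m=\lceil\ell P/p\rceil$. Assume $\omega^{2mK}\le2$ and $\sqrt{PKb}\ge32\ell\sigma/\chi$. We verify (A) and (B) with

$$B=0,\qquad\Lambda=20\ell^{3/2}K\Big(\zeta+\frac{\zeta'}{\sqrt{Kb}}\Big)\Big(1+\frac{\sqrt P}p\Big).$$

For $kK\le t<(k+1)K$, linearity gives $e_t=E^1_t+E^2_t+E^3_t+E^4_t$, where:

- $E^1_t$ is the mean error after $k$ updates of (1) on the exact vectors $G_{k,i}=\nabla f_i(x_{kK})$.
- $E^2_t=\nabla(f_i-f)(x_t)-\nabla(f_i-f)(x_{kK})$, with $i$ the client running round $k+1$.
- $E^3_t=\sum_{kK<t'\le t}\theta_{t'}+\sum_{1\le k'\le k}\pi_{k',k}\Theta_{k'}$. Here $\theta_{t'}$ and $\Theta_{k'}$ are the data-sampling errors in the local increment and the server's increment. The coefficient $\pi_{k',k}$ is the fraction of clients outside $I_{k'}\cup\dots\cup I_k$.
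- $E^4_t$ is the average, over all clients, of the data-sampling error in their latest uploaded gradient.

We treat (A) and (B) together. For (A), put $a_t=\|s_t\|$. For (B), each $E^j$ denotes the difference between the two runs, and $a_t$ is as in (4), with $a_t=0$ until the runs separate. We keep the original clock, which only rescales all weights by a constant. We also replace $\zeta'$ by $\zeta'\vee\delta$ for (B). This at most doubles $\Lambda$, and makes (4) valid for $f_{i,j}-f_{i,j'}$ with $\zeta'$ in place of $\zeta$.

Let $A_k$ be the sum of $a_t$ over round $k$. If $[a]_t\le V$, Cauchy–Schwarz gives

$$\sum_{kK\le t}\omega^{2kK}A_k^2\le2KV^2.\tag{10}$$

Each bound below is likely to hold for all $t$ satisfying the premise of (A) or (B).

*First term.* Apply Lemma 6 to rounds, with weight $\omega^K$ and $\alpha_k\le\zeta A_k$. Each error is used for $K$ steps, which costs a factor $\sqrt{2K}$. By (10),

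$$[E^1]_t\le20\ell^{3/2}K\zeta\frac{\sqrt P}pV.$$

*Second term.* We have $\|E^2_t\|\le\zeta\sum_{j=0}^{K-1}a_{t-j}$, so $[E^2]_t\le\sqrt2K\zeta V$.

*Third term.* Condition on all client choices, and assume the covering event. The coefficients $\pi_{k',k}\in[0,1]$ are now fixed and vanish for $k-k'\ge m$. The data minibatches remain fresh.

Stack the vectors $\omega^tE^3_t$ into one martingale, as in Lemma 6. Each $\theta_t$ enters at most $K$ blocks, and contributes $b$ differences of norm at most $\sqrt{2K}\,\omega^t\zeta'a_t/b$. Each $\Theta_k$ enters at most $mK$ blocks, and contributes $pKb$ differences of norm at most $\sqrt{2mK}\,\omega^{kK}\zeta'A_k/(pKb)$. By (10), the squared bounds sum to at most $\frac{2K}b(1+\frac{2m}p)\zeta'^2V^2$. Lemma 3 gives

$$[E^3]_t\le4\ell\zeta'\sqrt{K/b}\,\big(1+\sqrt P/p\big)V.$$

These three bounds sum to at most $\Lambda V$.

*Fourth term.* Under the same conditioning, each $E^4_t$ is a sum of at most $PKb$ martingale differences. We apply Lemma 3 for each $t$ and take a union bound.

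For (A), the differences have norm at most $2\sigma/(PKb)$. Thus $\|E^4_t\|\le\chi$ and $[E^4]_t\le\chi W$.

For (B), let $\varphi=f_{i,j}-f_{i,j'}$. Since $\|\nabla\varphi\|\le2\sigma$, Taylor's formula gives

$$\|\nabla^2\varphi\|\le\inf_{u>0}(4\sigma/u+\rho u)=4\sqrt{\rho\sigma}.$$

Under the premise of (B), $\|w_{t'}\|\le U\omega^{-t}$ for $t'\le t$. So the differences have norm at most $4\sqrt{\rho\sigma}\,U\omega^{-t}/(PKb)$. Hence $\omega^t\|E^4_t\|\le\sqrt{\rho\chi}\,U$, and $[E^4]_t\le\sqrt{\rho\chi t}\,U$.

This proves (A) and (B). Appendices C.2 and C.3 now apply with $mK$ in place of $m$, and $K$ steps cost one round. For $\mu=0$ we have $\Gamma/K=\tilde O(\mathcal L\Delta)$, which gives (i) and (ii). For (iii), use (6) with $\chi=\varepsilon/20$, together with

$$W^2\ge\exp(\eta\mu T/2),\qquad\frac1{\eta\mu K}=\tilde O\Big(\frac{\mathcal L}\mu+\frac Pp\Big).\qquad∎$$

### D.2. Why an additional term is needed for small $p$

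Take $d=p=K=b=1$, $r=0$, $x_0=0$ and $\varepsilon=1/2$. For a large integer $D$, give each of $P=D^7$ clients the two functions $f\pm g$, where $f'=-1$ and $g'(x)=x$ on $[-D,D]$. Extend them so that $L=2$ and $\Delta,\sigma=O(D)$. Then $\zeta=0$ and $PKb\gg\sigma^2/\varepsilon^2$.

The formal first-order statement [1, Theorem 22] uses a step size $\eta\le1$ with $1/\eta=\operatorname{polylog}D$, and promises success in $\tilde O(D)$ rounds. Success requires leaving $[-D,D]$.

Let $T=D^2$ and $v_t=\operatorname{avg}y_t$, so that $v_0=-1$. For $t\le T$ and before the exit, all stored vectors are $O(DT)$. Therefore

$$v_t=(1\pm\eta)v_{t-1}+O(DT/P),$$

with a fresh uniform sign. Put $Z_t=|v_t|^{1/2}$ before the exit, and $Z_t=0$ from the exit onward. Since $\frac12(\sqrt{1+\eta}+\sqrt{1-\eta})\le1-\eta^2/8$,

$$\mathbb EZ_t\le(1-\eta^2/8)\,\mathbb EZ_{t-1}+O(D^{-2}).$$

Thus $\mathbb E\sum_{t<T}Z_t=O(\eta^{-2})$. An exit by time $T$ forces $\sum_{t<T}Z_t>\sqrt D$. By Markov's inequality, the probability of success within $D^2$ rounds is $O(\eta^{-2}D^{-1/2})$, which tends to zero.
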